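# Limits of Homotopic ℓ₀-Minimization for Point Sources Sampled Along Radial K-Space Lines

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Concave priors approximating ℓ₀ have been observed to need fewer radial K-space lines than ℓ₁-minimization. We ask how large this advantage can be for exact recovery of all sparse sums of point sources, by global minimization, from noiseless data on $L$ complete lines. Let $S_0$ and $S_1$ be the largest sparsities at which ℓ₀- and ℓ₁-minimization always succeed. For every choice of angles we prove $S_0<(2S_1+2)^{4\log_2L}$. Golden-angle sampling attains this bound up to a constant factor in the exponent, whereas equally spaced lines allow no gain. We then show that most of the golden-angle gain appears only at extremely small values of the homotopy parameter. For amplitudes between 1 and 2, the Laplace, Geman–McClure, and logarithmic priors at scale $\sigma=L^{-\beta}$, $\beta\ge2$, fail at sparsity $L^{O(\log\beta)}$. With any $\sigma$ polynomially small in $S$, they therefore need $S^{\Omega(1)}$ golden-angle lines to recover $S$ sources, although $S^{o(1)}$ lines suffice for ℓ₀-minimization.**

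*Index Terms*—**Compressive sensing (CS), discrete tomography, golden angle, lower bounds, nonconvex optimization, radial sampling.**

## I. INTRODUCTION

THE duration of a radial magnetic resonance imaging (MRI) scan is proportional to the number of acquired K-space lines. This number has been a benchmark for compressive sensing since the experiments of Candès *et al.* [2]. Trzasko and Manduca [1] recovered the Shepp–Logan phantom from 10 lines, against 18 for ℓ₁-minimization, by shrinking the scale $\sigma$ of a concave prior until it resembles ℓ₀. They argued that this homotopy approaches the theoretical sampling limit, and they conjectured a recovery guarantee that improves as $\sigma$ decreases.

Two questions follow. How much can any prior gain over ℓ₁ on the same radial lines? How small must $\sigma$ be before the gain appears? We study both for point sources at arbitrary positions, with exact data, requiring recovery of every image of a given sparsity. The first question is answered up to a constant factor in the exponent. For the second, we show that at the golden angle [3] the exponent of the recoverable sparsity grows at most like $\log\log(1/\sigma)$. The limitations concern global minimizers, so a better solver cannot remove them.

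Sections II-A and II-B give the model and earlier work, and Sections II-C and II-D state the results. Section III describes the constructions. Section IV treats three examples, including the gradient prior on a pixel grid. Proofs are in the Appendix.

## II. THEORY

### A. Radial Sampling and Recovery Thresholds

Identify the plane with $\mathbb C$, and let $\log$ denote the base-2 logarithm. An *image* is a finitely supported function $f:\mathbb C\to\mathbb C$, regarded as a sum of point sources. Its support points are its *atoms*, and $f_T$ is its restriction to a set $T$.

Fix $L\ge2$ angles $\theta_0,\dots,\theta_{L-1}$, distinct modulo $\pi$, and put
$$\pi_k(x)=\operatorname{Re}(xe^{-i\theta_k}).$$
A level set of $\pi_k$ is a *$k$-ray*. The projection $\pi_kf$ records the sum of $f$ on each $k$-ray. By the Fourier slice theorem, knowing $\pi_kf$ is equivalent to knowing the Fourier transform of $f$ on the radial line at angle $\theta_k$. We write
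$$\Phi f=(\pi_kf)_k,\qquad \|\Phi f\|_1=\sum_k\|\pi_kf\|_1 .$$
A *ghost* is an image $h\ne0$ with $\Phi h=0$. Let $G$ be the least number of atoms in a ghost.

A *prior* is a concave nondecreasing function $\rho$ on $[0,\infty)$ that vanishes exactly at zero. It *recovers* $f$ if $f$ is the unique solution, among images, of
$$\min_u E(u)=\sum_x\rho(|u(x)|)\quad\text{s.t. }\Phi u=\Phi f. \tag{1}$$
The Laplace, Geman–McClure, and logarithmic priors used in [1] are
$$1-e^{-s/\sigma},\qquad \frac{s}{s+\sigma},\qquad \ln(1+s/\sigma). \tag{2}$$

Let $S_0$ and $S_1$ be the largest $S$ for which ℓ₀- and ℓ₁-minimization, respectively, recover every image with at most $S$ atoms. The usual null space arguments give $S_0=\lceil G/2\rceil-1$. They also show that $S\le S_1$ if and only if
$$\|h_T\|_1<\tfrac12\|h\|_1\quad\text{for every ghost }h\text{ and every }|T|\le S. \tag{3}$$

The value of $\sigma$ is meaningful only relative to the amplitudes. We therefore define $S_\rho$ as the largest $S$ for which $\rho$ recovers every image with at most $S$ atoms, all with moduli in $[1,2]$. Upper bounds on $S_\rho$ then apply to every larger amplitude class. Lemmas 1 and 3 give
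$$L-1\le S_1\le S_\rho<G . \tag{4}$$
Restricting all images to a disc changes none of these quantities, because the problem is invariant under spatial dilation.

### B. Earlier Comparisons and Uniqueness Results

Gribonval and Nielsen [4] showed that uniform recovery by ℓ₁ implies uniform recovery by concave priors. The size of the improvement depends on the measurements. For Gaussian matrices, decreasing $p$ in the $\ell_p$ prior removes a logarithmic factor from the measurement count [10]. For low-pass Fourier samples of point sources there is no bound on the gap: ℓ₀ succeeds up to half the number of samples, while ℓ₁ can fail for two close sources of opposite sign [11].

For complete radial lines, uniqueness is a classical question of discrete tomography. Rényi [5] showed that $S+1$ projections determine $S$ points, and regular polygons show that this is sharp. Alpers and Larman [6] obtained ghosts of polynomial size for suitable lattice directions by counting. For generic directions, Matoušek *et al.* [7] proved uniqueness for sets of $2^{\Omega(L/\log L)}$ points, and their exponential upper bound was recently improved in [8]. On the convex side, Dossal *et al.* [9] proved recovery of a fixed configuration from random lines and of a random configuration from fixed lines.

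We know of no earlier bound on $S_0$ in terms of $S_1$ for arbitrary angles, and of no earlier limit on the priors (2) in this model.

### C. The Largest Possible Gain

Theorem 1 shows that, for every set of angles,
$$G\le(2S_1+2)^{4\log L}. \tag{5}$$
This bounds $S_0$ and every $S_\rho$. Since $L\le S_1+1$, the gain of any prior over ℓ₁ is at most quasi-polynomial, in contrast with low-pass sampling.

Now let $\theta_k=k\theta$, where $e^{2i\theta}$ is transcendental. The golden angle $\theta=\pi(\sqrt5-1)/2$ qualifies. Indeed, $e^{2i\theta}$ is a value of $(-1)^{\sqrt5-1}$, and the Gelfond–Schneider theorem states that every value of $a^b$ is transcendental for algebraic $a\ne0,1$ and irrational algebraic $b$ [15]. For these angles, Theorem 2 gives
$$S_1\le L^2/2+1,\qquad S_0\ge L^{(1/4-o(1))\log L}. \tag{6}$$
Combining (4)–(6), with the maximum taken over all sets of $L$ angles,
$$\left(\tfrac18-o(1)\right)\log L\ \le\ \max\frac{\log S_0}{\log S_1}\ \le\ (4+o(1))\log L. \tag{7}$$

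### D. Dependence on the Homotopy Parameter

Define the *steepness* of a prior by
$$\Lambda=\sup_{s>0}\frac{\rho(s)}{s\,\rho(1)} .$$
The ℓ₁ prior has $\Lambda=1$. Each prior in (2) has $\Lambda\le1+1/\sigma$, because $1-e^{-t}$ and $\ln(1+t)$ both lie between $t/(1+t)$ and $t$.

For the angles in (6), Theorem 2 gives $S_\rho\le\Lambda L^2/2+1$. For steep priors it gives the much stronger implication
$$\Lambda\le L^\beta\quad\Longrightarrow\quad S_\rho<L^{150\log\beta}\qquad(\beta\ge2,\ L\ge128). \tag{8}$$
Squaring $\sigma$ thus adds only a constant to the exponent in the bound. By (6) and (8), reaching any fixed positive power of $S_0$ with a prior in (2) requires $\sigma\le2^{-L^c}$ for some $c>0$ and all large $L$.

The ℓ₀ threshold is eventually reached. For any angles, Theorem 3 gives $S_\rho\ge S$ whenever $S\le S_0$ and $\log(1/\sigma)$ exceeds a constant multiple of $S^2\log L$. This is a gridless, quantitative counterpart of known finite-dimensional results such as [12].

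## III. METHODS

### A. From a Failure of ℓ₁ to a Small Ghost

A failure of (3) gives a ghost with half its norm on $S$ atoms, but with arbitrarily many other atoms. A weighted form of the expander argument of Berinde *et al.* [13] extracts at most $2S$ points whose projections are, on average, smaller by a constant factor.

Projections are linear, so these factors multiply when generic dilates of such sets are added. This is the tensor power trick of additive combinatorics [16]. We reweight the angles after each addition. After $O(\log L)$ additions, the points outnumber all the rays that meet them, and a ghost must exist.

### B. Nearly Invisible Images

Let $\theta_k=k\theta$ with $\theta/\pi$ irrational. For $j\in\mathbb Z$, put
$$a_j=e^{i(\alpha+2j\theta)},\qquad b_j=\overline{a_j},$$
choosing $\alpha$ outside a countable set so that all these points are distinct. Then
$$\pi_k(b_j)=\cos(\alpha+(2j+k)\theta)=\pi_k(a_{j+k}). \tag{9}$$
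Opposite weights on long runs of the $a_j$ and the $b_j$ therefore cancel in every projection, except near the ends of the runs.

To cancel to higher order, we add $d$ circles. For $I\subseteq\{1,\dots,d\}$ and $j\in\mathbb Z^d$, let
$$x(I,j)=\sum_{r\notin I}\lambda_ra_{j_r}+\sum_{r\in I}\lambda_rb_{j_r}.$$
These points are distinct if $\lambda\in\mathbb R^d$ avoids countably many proper subspaces. Given finitely supported functions $w_I$ on $\mathbb Z^d$, let $\mu$ take the value $w_I(j)$ at $x(I,j)$. Write $\tau_I$ for translation by the indicator vector of $I$. By (9),
$$\|\pi_k\mu\|_1\le\|F_k(w)\|_1,\qquad F_k(w)=\sum_I\tau_I^kw_I. \tag{10}$$

There are $2^d$ functions $w_I$, which allows about $2^d/d$ of the $F_k$ to vanish. Smoothing the weights makes all the remaining $F_k$ small. The number of atoms grows exponentially in $d$, while the error falls doubly exponentially. This is the source of $\log\beta$ in (8).

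Finally, averaging over nearly translation-invariant sets (Følner sets) replaces $\mu$ by an image with exactly the same data and with norm arbitrarily close to, or below, $\|\Phi\mu\|_1$. A prior of finite steepness charges little for this image, however many atoms it has.

## IV. EXAMPLES

*Equally spaced lines.* Let $\theta_k=k\pi/L$, and put weight $(-1)^j$ at $e^{i\pi(2j+1)/(2L)}$ for $0\le j<2L$. Reflection in each sampled axis reverses the signs, so this is a ghost, the classical regular polygon [6]. Its positive and negative parts have equal data and equal cost. With (4), this gives
$$S_0=S_1=S_\rho=L-1$$
for every prior. There is no conflict with the experiment in [1], which concerns one phantom on a pixel grid.

*Golden-angle lines.* Fix a large sparsity $S$. By (5) and (6), the number of lines needed by ℓ₀-minimization is $2^{\Theta(\sqrt{\log S})}$, while ℓ₁-minimization needs at least $\sqrt{2S-2}$.

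Suppose a prior in (2) succeeds with $L$ lines and $\sigma\ge S^{-A}$, where $A>0$ is fixed. Then (8), applied with $x=\log S/\log L$, gives
$$x\le150\log\max\{2,(A+1)x\}.$$
Thus $x$ is bounded, and $L\ge S^{c(A)}$ for some $c(A)>0$. If instead the prior is to succeed with $L\le2^{A\sqrt{\log S}}$ lines, (8) forces
$$\log(1+1/\sigma)\ge2^{\sqrt{\log S}/(150A)}.$$

*Gradient priors on a pixel grid.* Let $q$ be prime. Sample the discrete Fourier transform on $L$ of the $q+1$ lines through the origin of $\mathbb Z_q^2$, where $2\le L\le q$. The rays are now cosets of $L$ subgroups. Let $\nabla$ be the periodic forward difference gradient.

Suppose total variation minimization fails for an image whose gradient occupies at most $S$ pixels. Then, for some ghost $h$, the gradient $\nabla h$ has at least half its norm on $S$ pixels. A ghost cannot be constant, so $\nabla h$ is a vector-valued ghost. The proof of Lemma 2 applies to it unchanged.

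Put $n=(2S)^{4\log L}$. In the proof of Theorem 1, each successive dilation must avoid fewer than $n^2$ values. If $q\ge n^2$, that proof gives a ghost on at most $n$ pixels. Otherwise, the difference of the indicators of two cosets of an unused subgroup is a ghost on $2q<2n^2$ pixels.

In both cases, some nonconstant image with at most $6(2S)^{8\log L}$ gradient pixels has zero data. No gradient prior recovers it.

## V. CONCLUSION

For uniform recovery of point sources from exact radial data, the largest possible ratio $\log S_0/\log S_1$ has order $\log L$. Golden-angle sampling attains this order, but the priors (2) need an exponentially small $\sigma$ to retain a fixed fraction of the ℓ₀ exponent.

The constants have not been optimized, and the results do not predict performance at clinical line counts. Two questions remain open. First, our necessary and sufficient values of $\log(1/\sigma)$ for reaching the golden-angle threshold are $L^{\Omega(1)}$ and $L^{O(\log L)}$, and they do not match. Second, the unsmoothed $\ell_p$ prior with $p<1$ has infinite steepness. It obeys (5), but (8) does not apply to it.

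## APPENDIX
## BOUNDS ON THE RECOVERY THRESHOLDS

Five lemmas precede the theorems. We use throughout that a prior is subadditive and that $\rho(s)/s$ is nonincreasing.

***Lemma 1:*** For any angles and any prior, $L-1\le S_1\le S_\rho$.

*Proof:* Let $v$ be an atom of a ghost $h$, and change the phase so that $h(v)>0$. The $L$ rays through $v$ are otherwise disjoint. On each, $\operatorname{Re}h$ has negative mass at least $h(v)$. Since $\operatorname{Re}h$ sums to zero, $\|h\|_1\ge2L|h(v)|$. This proves (3) for $S=L-1$.

The second inequality is the argument of [4]. Let $T$ consist of the $S_1$ largest atoms of a ghost $h$, and let $a$ be the least modulus on $T$. By (3),
$$E(h_T)\le\frac{\rho(a)}a\|h_T\|_1<\frac{\rho(a)}a\|h_{T^c}\|_1\le E(h_{T^c}).$$
The inequality $E(h_T)<E(h_{T^c})$ then holds for every set of at most $S_1$ points. Applied to the support of $f$, it gives $E(f+h)>E(f)$ by subadditivity. ∎

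***Lemma 2:*** Suppose (3) fails for some $S\ge1$. For every probability vector $(p_k)$, there is a nonempty set $A$ with $|A|\le2S$ and
$$\sum_kp_k|\pi_k(A)|\le\tfrac45|A|.$$

*Proof:* Take a ghost $h$ violating (3). List its atoms $v_1,v_2,\dots$ by nonincreasing modulus, and let $T$ consist of the first $S$, or all of them if there are fewer. Then $\|h_T\|_1\ge\|h\|_1/2$. Put
$$e(A)=\sum_kp_k\bigl(|A|-|\pi_k(A)|\bigr).$$
Let $\kappa$ be the maximum of $e(A)/|A|$ over nonempty sets of at most $2S$ atoms. We must show that $\kappa\ge1/5$.

For an atom $v$, let $c(v)$ be the sum of $p_k$ over those $k$ for which the $k$-ray through $v$ contains an earlier atom belonging to $T$. On any ray meeting $T$, the modulus of the first atom is at most the sum of the other moduli. Summing over these rays with weights $p_k$ gives
$$\s_{v\in T}(1-c(v))|h(v)|\le\sum_vc(v)|h(v)|. \tag{11}$$

For $m\le S$,
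$$\sum_{j\le m}c(v_j)=e(\{v_1,\dots,v_m\})\le\kappa m.$$
For $m>S$, divide $v_{S+1},\dots,v_m$ into at most $m/S$ blocks of size at most $S$. Each block $U$ satisfies
$$\sum_{v\in T\cup U}c(v)\le e(T\cup U)\le2\kappa S.$$
Hence $\sum_{j\le m}c(v_j)\le2\kappa m$ for every $m$. Summation by parts yields
$$\sum_{v\in T}c(v)|h(v)|\le\kappa\|h_T\|_1,\qquad \sum_vc(v)|h(v)|\le2\kappa\|h\|_1 .$$
Substituting in (11),
$$(1-\kappa)\|h_T\|_1\le2\kappa\|h\|_1\le4\kappa\|h_T\|_1,$$
so $\kappa\ge1/5$. ∎

***Lemma 3:*** Let $\mu\ne0$ be a real image with $n$ atoms and total sum zero.

(a) For every $\epsilon>0$, some image $\nu$ satisfies $\Phi\nu=\Phi\mu$ and $\|\nu\|_1\le\|\Phi\mu\|_1+\epsilon$.

(b) If $\mu$ is a ghost, or if $\Lambda<\infty$ and $\Lambda\|\Phi\mu\|_1<\|\mu\|_\infty$, then $S_\rho<n$. In particular, $S_\rho<G$.

*Proof:* (a) Put $N_k=\ker\pi_k$. For $j\ne k$, each difference of two atoms decomposes uniquely in $N_j\oplus N_k$. Let $H_k\subset N_k$ be the group generated by all the resulting $N_k$-components. It is free abelian of finite rank. Let $m_k$ be the uniform probability distribution on a box of side $R$ in a fixed basis of $H_k$. As $R\to\infty$,
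$$\|m_k*\delta_g-m_k\|_1\to0\qquad\text{for each }g\in H_k .$$

In $\mu*m_k$, we may therefore move all atoms of $\mu$ on a $k$-ray to one of them, with error $o(1)$. In $\mu*m_j*m_k$, we may move all atoms to a single atom, where they sum to zero. Thus
$$\|\mu*m_k\|_1\le\|\pi_k\mu\|_1+o(1),\qquad\|\mu*m_j*m_k\|_1=o(1)\quad(j\ne k).$$
Further convolution with probability distributions cannot increase these norms. Define
$$\nu=\mu-\mu*(\delta_0-m_0)*\cdots*(\delta_0-m_{L-1}).$$
Projection respects convolution and $\pi_k(\delta_0-m_k)=0$, so $\Phi\nu=\Phi\mu$. Expanding the product gives $\|\nu\|_1\le\|\Phi\mu\|_1+o(1)$.

(b) Scale $\mu$ so that $\|\mu\|_\infty=|\mu(v_0)|=1$. Put $f(v_0)=\mu(v_0)$, and put $f(v)=\mu(v)+\operatorname{sgn}\mu(v)$ at the other atoms. Then $f$ has $n$ atoms with moduli in $[1,2]$, and
$$E(f-\mu)\le E(f)-\rho(1).$$
If $\mu$ is a ghost, take $\nu=0$. Otherwise, (a) supplies $\nu$ with $E(\nu)\le\Lambda\rho(1)\|\nu\|_1<\rho(1)$. The image $f-\mu+\nu$ has the same data as $f$ and smaller cost.

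A smallest ghost may be taken real by passing to its real or imaginary part. This proves the last assertion. ∎

***Lemma 4:*** Let $\theta_k=k\theta$ with $\theta/\pi$ irrational, and let $L\ge128$. Suppose $d,D\le L$ are positive integers with $3(d+1)D\le2^d$. Then there is a real image $\mu\ne0$, with total sum zero and at most $L^{10d}$ atoms, such that
$$\|\Phi\mu\|_1\le2L^{1-D}\|\mu\|_1 .$$
If $D=L$, the image $\mu$ is a ghost.

*Proof:* We first make $F_0,\dots,F_{D-1}$ vanish. Put $Q=dD$. There are $2^{2^dQ^d}$ families $(w_I)$ of $\{0,1\}$-valued functions on $\{0,\dots,Q-1\}^d$. For $k<D$, the function $F_k(w)$ takes values in $\{0,\dots,2^d\}$ and is supported in a fixed box of $(Q+D)^d<3Q^d$ points. The tuple $(F_0,\dots,F_{D-1})$ therefore takes fewer than
$$2^{3(d+1)DQ^d}\le2^{2^dQ^d}$$
values. Subtracting two families with the same tuple gives a nonzero family $(c_I)$, with entries in $\{0,\pm1\}$, such that $F_k(c)=0$ for $k<D$.

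Next we smooth this family. Let $B$ be the uniform probability distribution on $\{0,\dots,2dL^2-1\}^d$. Then
$$\|(\tau_I-1)B\|_1\le L^{-2}\qquad\text{for every }I. \tag{12}$$
For $0\le s\le L^4$, put
$$w_I^s=c_I*B^{*sD},\qquad M_s=\sum_I\|w_I^s\|_1 .$$
All these functions are supported in $[0,L^9)^d$, since $Q+L^4D\cdot2dL^2\le L^2+2L^8<L^9$.

We claim that $M_{s+1}\ge M_s/2$ for some $s<L^4$. Choose $I$ with $c_I\ne0$. Among monomials $j^\gamma$ with $\sum_jc_I(j)j^\gamma\ne0$, choose one of least total degree. Polynomial interpolation on the box shows that such a monomial exists and has degree at most $dQ\le L^3$.

This moment is a nonzero integer. It is unchanged by convolution with a probability distribution, because all moments of lower degree vanish. Hence $M_s\ge L^{-9L^3}$ for every $s\le L^4$. Also $M_0\le(2Q)^d\le L^{3L}$. If the claim failed, we would have $2^{L^4}<L^{12L^3}$, or $L<12\log L$. This is false for $L\ge128$.

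Fix $s$ as in the claim and put $w=w^{s+1}$. Convolution commutes with translation, so $F_k(w)=0$ for $k<D$. The $D$th forward difference of the sequence $F_k(w)$ is
$$\sum_I\tau_I^k(\tau_I-1)^Dw_I=\sum_I\tau_I^k\Bigl(w_I^s*\bigl((\tau_I-1)B\bigr)^{*D}\Bigr).$$
By (12), its norm is at most $L^{-2D}M_s\le2L^{-2D}M_{s+1}$. Summing $D$ times from the zero initial values gives, for $k<L$,
$$\|F_k(w)\|_1\le\binom kD\,2L^{-2D}M_{s+1}\le2L^{-D}M_{s+1}.$$

Let $\mu$ be the image associated with $w$ in Section III-B. It has norm $M_{s+1}$ and at most $(2L^9)^d\le L^{10d}$ atoms. Its total sum is zero because $F_0(w)=0$. The remaining assertions follow from (10). ∎

The next lemma uses a valuation, a tool previously applied to tomographic uniqueness by Gardner and Gritzmann [14].

***Lemma 5:*** Let $\theta_k=k\theta$, where $z=e^{2i\theta}$ is transcendental. If $j$ is a positive integer with $j2^j\le L$, then $G\ge2^{j(j+1)/4}$.

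*Proof:* Define $\pi_k$ by the same formula for all $k\in\mathbb Z$. For finite $K\subset\mathbb Z$, call a nonempty finite set $A$ *$K$-closed* if, for every $k\in K$, each $k$-ray meeting $A$ contains at least two of its points. Such a set has more than $|K|$ points. Let $g(m)$ be the least size of a $K$-closed set with $|K|\ge m$. Then $g(0)=1$ and $G\ge g(L)$.

We prove that, for nonnegative integers $m,m'$ and an integer $r$,
$$g(m)\ge r\,g(m')\quad\text{if }2\le r\le m+1\text{ and }2m'\le m-(r-1)^2. \tag{13}$$

Let $A$ be $K$-closed with $|K|\ge m$. Note that $\pi_k(x)=\pi_k(y)$ exactly when $x-y=-z^k(\bar x-\bar y)$. The field $\mathbb Q(z)$ is infinite. Hence there is a $\mathbb Q(z)$-linear functional $\varphi$ on the span of $A\cup\bar A$ that is nonzero on $x-y$ and on $\bar x-\bar y$ for all distinct $x,y\in A$. Using the degree of a rational function, numerator degree minus denominator degree, put
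$$\Delta_1(x,y)=\deg\varphi(\bar x-\bar y),\qquad\Delta_2(x,y)=\deg\varphi(x-y),$$
with $\deg0=-\infty$. Both functions satisfy the ultrametric inequality. For distinct points on a common $k$-ray,
$$\Delta_2(x,y)=\Delta_1(x,y)+k. \tag{14}$$

For $t=1,2$, let $\eta_t$ be the largest integer for which the equivalence relation $\Delta_t<\eta_t$ has at least $r$ classes. The relation $\Delta_t\le\eta_t$ has at most $r-1$ classes. An ultrametric on $n$ points takes at most $n-1$ values on distinct pairs. Therefore $\Delta_t$ takes at most $r-1$ values that are at least $\eta_t$.

Delete from $K$ every difference $b-a$ in which $a\ge\eta_1$ is a value of $\Delta_1$ and $b\ge\eta_2$ is a value of $\Delta_2$. This deletes at most $(r-1)^2$ indices. Divide the remaining indices into $K_1$, those with $k\ge\eta_2-\eta_1$, and $K_2$, the others.

Suppose distinct $x,y$ share a $k$-ray with $k\in K_1$. If $\Delta_1(x,y)\ge\eta_1$, then (14) gives $\Delta_2(x,y)\ge\eta_2$, so $k$ would have been deleted. Thus every class of $\Delta_1<\eta_1$ is $K_1$-closed.

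Similarly, for $k\in K_2$, the inequality $\Delta_2(x,y)\ge\eta_2$ would give $\Delta_1(x,y)>\eta_1$. Thus every class of $\Delta_2<\eta_2$ is $K_2$-closed. One of $K_1,K_2$ has at least $m'$ elements, and the corresponding relation has at least $r$ classes. This proves (13).

Apply (13) with $m=j2^j$, $m'=(j-1)2^{j-1}$, and $r=\lfloor2^{j/2}\rfloor+1$. Induction gives $g(j2^j)\ge2^{(1+\cdots+j)/2}$. ∎

***Theorem 1:*** For any $L\ge2$ angles, distinct modulo $\pi$, and any prior,
$$\max\{S_0,S_\rho\}<G\le(2S_1+2)^{4\log L}.$$

*Proof:* Ghosts exist: convolve $L$ generic dipoles, one along each $\ker\pi_k$. Thus $S_1$ is finite. Put $S=S_1+1$ and $J=\lfloor4\log L\rfloor$.

Start with $r_k^{(0)}=1$. At step $j$, apply Lemma 2 with $p_k$ proportional to $r_k^{(j-1)}$, obtaining a set $A_j$. Define
$$r_k^{(j)}=r_k^{(j-1)}\,\frac{|\pi_k(A_j)|}{|A_j|}.$$
Then
$$\sum_kr_k^{(J)}\le L(4/5)^J<1 .$$
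For $L=2$, the last inequality is $2(4/5)^4<1$. For $L\ge3$, it follows from $L(4/5)^J\le\frac54L^{-0.28}$.

Choose real $\lambda_1,\dots,\lambda_J$ successively so that all sums in
$$A=\lambda_1A_1+\cdots+\lambda_JA_J$$
are distinct. Each choice excludes finitely many values. Then $|A|=\prod_j|A_j|\le(2S)^J$, and linearity gives
$$\sum_k|\pi_k(A)|\le\sum_k\prod_j|\pi_k(A_j)|=|A|\sum_kr_k^{(J)}<|A|.$$
For images supported in $A$, the system $\Phi h=0$ thus has fewer equations than unknowns. It has a nonzero solution, so $G\le(2S)^J$. Finally, $S_0<G$, and $S_\rho<G$ by Lemma 3. ∎

***Theorem 2:*** Let $\theta_k=k\theta$, where $e^{2i\theta}$ is transcendental.

(a) As $L\to\infty$, $S_0\ge L^{(1/4-o(1))\log L}$.

(b) Every prior of finite steepness has $S_\rho\le\Lambda L^2/2+1$. In particular, $S_1\le L^2/2+1$.

(c) If $L\ge128$, $\beta\ge2$, and $\Lambda\le L^\beta$, then $S_\rho<L^{150\log\beta}$.

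*Proof:* (a) The largest $j$ with $j2^j\le L$ is $\log L-O(\log\log L)$. Apply Lemma 5 and $S_0=\lceil G/2\rceil-1$.

(b) Let $2M$ be the least even integer exceeding $\Lambda L^2/2$. Put $c=\lfloor L/2\rfloor$ and
$$f=\sum_{j=1}^M\bigl(\delta_{a_{j+c}}-\delta_{b_j}\bigr).$$
By (9),
$$\|\Phi f\|_1\le2\sum_{k=0}^{L-1}|k-c|\le L^2/2.$$
For small $\epsilon$, Lemma 3(a) gives an image $\nu$ with the same data and
$$E(\nu)\le\Lambda\rho(1)(L^2/2+\epsilon)<2M\rho(1)=E(f).$$
Hence $S_\rho\le2M-1\le\Lambda L^2/2+1$.

(c) Put
$$\beta'=\min\{\beta,L\},\qquad d=\lceil2\log\beta'\rceil+12,\qquad D=\min\{L,\lceil\beta'\rceil+10d+2\}.$$
Then $14\le d\le L$, and
$$3(d+1)D\le3(d+1)\bigl(2^{d/2-6}+10d+3\bigr)\le2^d .$$
Let $\mu$ be the image supplied by Lemma 4. If $D=L$, it is a ghost. Otherwise $\beta'=\beta$ and $D\ge\beta+10d+2$, so
$$\Lambda\|\Phi\mu\|_1\le2L^{\beta+1-D+10d}\|\mu\|_\infty<\|\mu\|_\infty .$$
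In both cases, Lemma 3(b) gives $S_\rho<L^{10d}$. Finally, $10d\le20\log\beta+130\le150\log\beta$. ∎

***Theorem 3:*** For any angles, let $1\le S\le S_0$ and put $\epsilon=(20S^2L^{S+1})^{-1}$. If
$$\rho(\epsilon)>\frac S{S+1}\,\rho(2), \tag{15}$$
then $S_\rho\ge S$. All three priors in (2) satisfy (15) when $\sigma\le(\epsilon/2)^{S+1}$.

*Proof:* Let $U$ be nonempty with $|U|\le2S$. No ghost is supported in $U$, so the ray–point incidence matrix of $U$ has an invertible square submatrix of order $|U|$. Its determinant is a nonzero integer, and each column has at most $L$ ones. By Hadamard's inequality, every entry of its inverse has modulus at most $L^S$. Whenever $\Phi h=0$, it follows that
$$\|h_U\|_1\le2SL^S\|\Phi h_{U^c}\|_1\le C\|h_{U^c}\|_1,\qquad C=2SL^{S+1}. \tag{16}$$
Note that $\epsilon=1/(10SC)$.

Normalize $\rho(2)=1$. Then $\rho(s)\ge s/(2\epsilon)$ for $s\le\epsilon$. Let $f$ have support $T$, with $1\le|T|\le S$ and moduli in $[1,2]$. Suppose $u=f+h$ is feasible in (1) and $E(u)\le E(f)$.

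Since $E(f)\le|T|$, condition (15) implies that at most $|T|$ atoms of $u$ have modulus above $\epsilon$. The other atoms have total modulus at most $2\epsilon S$. Apply (16) to the union of $T$ and the large atoms of $u$. This gives
$$\|h\|_1\le2\epsilon S(C+1)<1/2.$$
Hence $|u|>1/2$ on $T$, and all atoms outside $T$ have modulus at most $\epsilon$.

By concavity, $\rho$ has Lipschitz constant at most 2 on $[1/2,\infty)$. Using (16) with $U=T$,
$$0\ge E(u)-E(f)\ge\frac{\|h_{T^c}\|_1}{2\epsilon}-2\|h_T\|_1\ge(5S-2)C\|h_{T^c}\|_1 .$$
Thus $h_{T^c}=0$, and (16) gives $h=0$.

For the last assertion, $\epsilon/\sigma\ge(2/\epsilon)^S\ge S$. The Laplace and Geman–McClure priors then satisfy $\rho(\epsilon)\ge S/(S+1)$ and $\rho(2)<1$. The logarithmic prior satisfies $\rho(\epsilon)>S\ln(2/\epsilon)$ and $\rho(2)\le\rho(\epsilon)+\ln(2/\epsilon)$. Each case gives (15). ∎
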